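\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Ls}{\mathcal L}
\newcommand{\B}{\mathcal B}

\title{A short proof that APT is optimal\\ for the Thresholding Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Locatelli, Gutzeit and Carpentier that the algorithm APT is optimal for the \emph{thresholding bandit problem with fixed budget}. We derive each of its two bounds from one inequality that holds \emph{on every sample path}. For the upper bound, a single misclassified arm limits the number of pulls of every arm. For the lower bound, the noise cancels in a weighted product of likelihood ratios. The proofs give the original exponents, with no loss in the prefactors or in the range of the parameters.
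\end{abstract}

\section{Introduction}

In the \emph{Thresholding Bandit Problem (TBP)}, a learner spends $T$ samples on $K$ unknown distributions and must then say which of their means reach a level $\tau$. Errors on means closer than $\epsilon$ to $\tau$ are forgiven. The problem belongs to the combinatorial pure exploration framework of \citet{chen}. The main result of \citet{lgc} is that the best achievable probability of error is governed by $T/H$, where $H$ is the sum of the inverse squared gaps. It has two parts.
\begin{itemize}
\item A \emph{lower bound} (their Theorem~1), valid for every algorithm on an explicit family of $K+1$ Gaussian problems.
\item An \emph{upper bound} (their Theorem~2), valid for their algorithm APT on every $R$-sub-Gaussian problem, although APT knows none of $T$, $H$ and $R$.
\end{itemize}

The original proof of the upper bound tunes a favorable event and finds a heavily sampled arm by the pigeonhole principle. From this arm it deduces a lower bound on the pulls of every other arm, and it feeds these back into the confidence intervals. The same scheme is used by \citet{zhong} and by \citet{mm}. A second scheme, due to \citet{tao} and generalized by \citet{ouhamma}, estimates the tails of the times at which the indices cross a level. For APT it gives a better exponent, but it takes $\epsilon=0$, changes the output rule and has a prefactor of order $\sqrt T$. It therefore does not contain the original theorem. For the lower bound, the shortest route we know of is the textbook one, through the divergence decomposition and the Bretagnolle--Huber inequality \citep[Lemma~15.1 and Theorem~14.2]{ls}.

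In this paper we prove both parts with fewer ingredients, which Table~\ref{tab} lists. Section~\ref{sec:tbp} gives the setting and the two theorems, and compares the arguments with earlier ones. Section~\ref{sec:ext} contains two complements, on which nothing else depends. All proofs are in Appendix~\ref{app}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l||l|p{7.6cm}}
\hline
Bound & Proof & Ingredients\\
\hline\hline
Lower & \citet{lgc} & uniform concentration of empirical divergences, change of measure, pigeonhole, case distinction\\
 & Textbook route & divergence decomposition, pigeonhole, Bretagnolle--Huber inequality\\
 & This paper & one pointwise inequality, H\"older's inequality\\
\hline
Upper & \citet{lgc} & tuned event, pigeonhole, lower bounds on all pulls, return to the confidence intervals, maximal inequality\\
 & This paper & one pointwise inequality, maximal inequality\\
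\hline
\end{tabular}
\caption{What the proofs of the two bounds use.}\label{tab}
\end{table}

\section{The Thresholding Bandit Problem}\label{sec:tbp}

\subsection{Problem formulation}

\textbf{Learning setting} There are $K\ge1$ arms. Arm $k$ has mean $\mu_k$ and produces i.i.d.\ samples $X_{k,1},X_{k,2},\dots$, independently of the other arms. It is \emph{$R$-sub-Gaussian} if $\E e^{\lambda(X_{k,1}-\mu_k)}\le e^{\lambda^2R^2/2}$ for all real $\lambda$. In round $t$ the learner picks an arm $I_t$, using the past and possibly an independent random seed, and sees the next sample of that arm.

\medskip\noindent
\textbf{Objective} Fix a threshold $\tau\in\mathbb R$ and a precision $\epsilon\ge0$. After round $T$ the learner returns an estimate $\widehat S$ of $S=\{k:\mu_k\ge\tau\}$. Call arm $k$ \emph{misclassified} if $|\mu_k-\tau|\ge\epsilon$ and $k$ belongs to exactly one of $S$ and $\widehat S$. The loss $\Ls(T)$ is $1$ if some arm is misclassified and $0$ otherwise.

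\medskip\noindent
\textbf{Problem complexity} The gaps and the complexity are
\[
\Delta_k=|\mu_k-\tau|+\epsilon,\qquad H=\sum_{k=1}^K\Delta_k^{-2}.
\]
We assume that all gaps are positive, since otherwise $H=\infty$ and the upper bound is trivial.

\subsection{A lower bound}

Let $d_1,\dots,d_K\ge0$ be such that $a_k:=d_k+\epsilon>0$. In problem $\B^0$, each arm $k$ has law $\mathcal N(\tau+a_k,1)$. For $1\le i\le K$, problem $\B^i$ is the same except that arm $i$ has law $\mathcal N(\tau-a_i,1)$. These problems share the gaps $\Delta_k=d_k+2\epsilon$, and hence the complexity $H$.

\begin{theorem}\label{thm:LB}
For every $T\ge1$ and every algorithm,
\[
\max_{0\le i\le K}\E_{\B^i}\Ls(T)\ \ge\ \frac18\exp\Big(-\frac{3T}{H}\Big).
\]
\end{theorem}

The original statement has the smaller factor $(12(\log T+1)K)^{-4}$ in place of $1/8$. The idea of the proof is to flip each arm $k$ with weight $\Delta_k^{-2}/H$, and to balance all the flips against one auxiliary problem whose means are moved \emph{away} from the threshold. Each pull then costs at most $3/H$ in log-likelihood, whichever arm is pulled and whatever is observed.

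\subsection{Algorithm APT and its upper bound}

\textbf{Algorithm} Let $\hat\mu_{k,n}$ be the average of the first $n$ samples of arm $k$. After $n$ pulls, this arm has \emph{index}
\[
b_k(n)=\sqrt n\,\big(|\hat\mu_{k,n}-\tau|+\epsilon\big).
\]
APT starts with one pull of each arm. In every later round it pulls an arm whose current index is smallest, with ties broken arbitrarily. It returns $\widehat S=\{k:\hat\mu_{k,N_k}\ge\tau\}$, where $N_k$ is the number of pulls of arm $k$ in the $T$ rounds.

\begin{theorem}\label{thm:UB}
Let $\tau\in\mathbb R$, $\epsilon\ge0$ and $T\ge2K$. If all arms are $R$-sub-Gaussian, then APT satisfies
\[
\E\Ls(T)\ \le\ 2K^2\lceil\log_2T\rceil\exp\Big(-\frac{T}{64R^2H}\Big)
\ \le\ \exp\Big(-\frac{T}{64R^2H}+2\log\big((\log T+1)K\big)\Big).
\]
\end{theorem}

The right-hand side is exactly the original bound. The proof starts from a misclassified arm. The index of that arm was at the level of the noise throughout the game. APT always had the option of pulling it, so it never chose an arm with an index above that level. This limits the pulls of every arm, and so it limits $T$.

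When also $T\ge256R^2H\log((\log T+1)K)$, Theorem~\ref{thm:UB} gives $\E\Ls(T)\le\exp(-T/(128R^2H))$. Rescaled to variance $R^2$, the lower bound of Theorem~\ref{thm:LB} is $\frac18\exp(-3T/(R^2H))$. Thus APT is optimal up to the constant in the exponent.

\subsection{Discussion}

\paragraph{Comparison with existing upper bound proofs}
We keep two devices of \citet{lgc}. One is to compare indices at the last pull of an arm, which is familiar from adaptive allocation \citep{antos,clgma}. The other is to apply a maximal inequality on a geometric grid; for grids of adjustable ratio see \citet{gm}. The change is to compare every arm with the \emph{misclassified} one. Only upper bounds on the numbers of pulls then occur, and they can simply be added. There is no confidence width to tune, no heavily sampled arm to find, and no need to show that any arm is sampled enough.

\paragraph{The constant 64}
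For a deviation $z/\sqrt n$ of the empirical mean somewhere in a dyadic block, the maximal inequality gives the exponent $z^2/(4R^2)$. Step~1 of the original proof uses $z^2/(2R^2)$, so that argument, followed literally, yields $128$ in place of $64$. We use blocks of ratio $1+1/K$, which gives the constant as it was stated.

\paragraph{Comparison with existing lower bound proofs}
The problems $\B^i$ are those of \citet{lgc}. Changing measure by H\"older's inequality is classical. It amounts to data processing for R\'enyi divergences \citep{veh}, and \citet{bals} uses it for pairs of bandit problems. Here we apply it to all the problems at once, with weights that make the bound independent of the allocation. The textbook route needs its two lemmas, but it gives the sharper bound $\frac14e^{-2T/H}$. We claim simplicity for Theorem~\ref{thm:LB}, and no record for its constants.

\paragraph{A boundary convention}
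Our loss differs from the original one in a single case: for $\epsilon>0$, it also charges for accepting an arm of mean exactly $\tau-\epsilon$. It is never smaller, so Theorem~\ref{thm:UB} holds for the original loss. In Theorem~\ref{thm:LB} the two losses coincide when all $d_k>0$. The case $d_k=0$, which the original statement allows, requires our convention: without it, if all $d_k=0$, accepting every arm would have zero loss on every $\B^i$.

\section{Extensions and limits of the argument}\label{sec:ext}

\subsection{Arms with finite variance}

Inequality~\eqref{eq:key} below, which is all that we use about APT, makes no assumption on the tails. Suppose only that the variances are at most $R^2$. Kolmogorov's inequality on each dyadic block gives $\Pb(Z\ge z)\le2K\lceil\log_2T\rceil R^2/z^2$ for the variable $Z$ of Appendix~\ref{app:UB}. Hence, for $T\ge2K$, the unmodified algorithm satisfies $\E\Ls(T)\le64K\lceil\log_2T\rceil R^2H/T$.

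\subsection{The dependence on the horizon}

The union over time scales is the only source of the factor $\log T$ in Theorem~\ref{thm:UB}. No analysis of APT can replace this factor by a constant.

\begin{proposition}
Let $K=2$, $\tau=\epsilon=0$ and $c>0$. Let arm $1$ have law $\mathcal N(c/\sqrt T,1)$ and let arm $2$ be constant, equal to $c/\sqrt T$. Then $T/H=c^2/2$, and APT has $\E\Ls(T)\to1/2$ as $T\to\infty$.
\end{proposition}

\paragraph{Conclusion}
In both halves of the optimality theorem, the adaptivity of the learner can be dealt with before any probability is computed. What remains is H\"older's inequality for one half and Hoeffding's maximal inequality for the other.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:LB}}

\begin{proof}
Put $w_k=\Delta_k^{-2}/H$, so that $\sum_kw_k=1$ and $w_ka_k^2\le1/H$. Let $\varphi$ be the standard normal density. The pulls and the output are functions of the seed and of the observations $x_1,\dots,x_T$. If the arms have laws $\mathcal N(m_k,1)$, then the seed and the observations have joint density $\prod_t\varphi(x_t-m_{I_t})$ with respect to the law of the seed times Lebesgue measure. Write $f_i$ for this density under $\B^i$, and $g$ for the one with $m_k=\tau+a_k+w_ka_k$.

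\medskip\noindent
\textbf{Step 1: The noise cancels.}
Consider a round with $I_t=k$, and let $y=x_t-\tau-a_k$. Since $\log\frac{\varphi(y-h)}{\varphi(y)}=hy-h^2/2$, the contribution of this round to $2\log(g/f_0)+\sum_{i=1}^Kw_i\log(f_i/f_0)$ is
\[
\big(2w_ka_ky-w_k^2a_k^2\big)+w_k\big(-2a_ky-2a_k^2\big)=-(2+w_k)\,w_ka_k^2\ \ge\ -\frac3H .
\]
Sum over the $T$ rounds, divide by $3$ and exponentiate. At every point,
\begin{equation}\label{eq:dens}
f_0\ \le\ e^{T/H}\,g^{2/3}\prod_{i=1}^Kf_i^{\,w_i/3}.
\end{equation}

\noindent
\textbf{Step 2: Integration.}
Let $p$ be the maximum in the theorem and let $A=\{\widehat S=\{1,\dots,K\}\}$. The learner errs outside $A$ under $\B^0$, and on $A$ under every other $\B^i$. The exponents of $g,f_1,\dots,f_K$ in \eqref{eq:dens} add up to $1$, so H\"older's inequality gives
\[
1-p\ \le\ \int_Af_0\ \le\ e^{T/H}\Big(\int_Ag\Big)^{2/3}\prod_{i=1}^K\Big(\int_Af_i\Big)^{w_i/3}\ \le\ e^{T/H}p^{1/3}.
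\]
As $p\le e^{T/H}p^{1/3}$ too, we get $1\le2e^{T/H}p^{1/3}$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:UB}}\label{app:UB}

\begin{proof}
Let $W_{k,n}=n(\hat\mu_{k,n}-\mu_k)$ and $Z=\max_{k\le K,\,1\le n\le T}|W_{k,n}|/\sqrt n$. By the triangle inequality, $|b_k(n)-\sqrt n\,\Delta_k|\le Z$ for all $k$ and all $1\le n\le T$.

\medskip\noindent
\textbf{Step 1: One mistake limits the budget.}
Suppose that arm $i$ is misclassified. Then $\tau$ lies between $\mu_i$ and $\hat\mu_{i,N_i}$, and $\Delta_i\le2|\mu_i-\tau|$, so $\sqrt{N_i}\,\Delta_i\le2Z$. Hence the index of arm $i$ never exceeded $3Z$, and APT never chose an arm with index above $3Z$. An arm $k$ with $N_k\ge2$ was chosen with index $b_k(N_k-1)$, so $\sqrt{N_k-1}\,\Delta_k\le4Z$. This also holds if $N_k=1$. Therefore
\begin{equation}\label{eq:key}
\Ls(T)=1\quad\Longrightarrow\quad T-K+1=N_i+\sum_{k\ne i}(N_k-1)\ \le\ 16Z^2H .
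\end{equation}

\noindent
\textbf{Step 2: A union bound.}
We use Hoeffding's maximal inequality: for real $m\ge1$ and $u>0$,
\begin{equation}\label{eq:max}
\Pb\Big(\max_{n\le m}W_{k,n}^2\ge mu\Big)\le2e^{-u/(2R^2)}.
\end{equation}
(This is Doob's inequality for the submartingales $e^{\pm\lambda W_{k,n}}$, with $\lambda=R^{-2}\sqrt{u/m}$.) Take $u=T/(32H)$ and $\rho=1+1/K$. We have
\[
T-K+1-\frac{\rho T}2=\frac{(K-1)(T-2K)}{2K}\ge0,
\]
so by \eqref{eq:key} a mistake implies $W_{k,n}^2\ge\rho nu$ for some $k$ and some $n\le T$. Since $\rho^K\ge2$, the interval $[n,\rho n]$ contains one of the numbers $m=\rho^j$ with $1\le j\le K\lceil\log_2T\rceil$. The event in \eqref{eq:max} then occurs for this pair $(k,m)$. There are $K^2\lceil\log_2T\rceil$ pairs, which proves the first inequality of the theorem.

The second inequality says that $2\lceil\log_2T\rceil\le(1+\log T)^2$. For $T\ge6$, the number $2+3\log T$ lies between the two sides. For $T=2,3,4,5$, the left side is $2,4,4,6$ and the right side exceeds $2.8,\,4.4,\,5.6,\,6.8$.
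\end{proof}

\subsection{Proof of the Proposition of Section~\ref{sec:ext}}

\begin{proof}
Use the same standard Gaussian random walk $W_n=W_{1,n}$ for all $T$, and let $\sigma=\min\{n\ge1:|W_n|\ge c\sqrt n\}$. Almost surely $\sigma$ is finite, by the law of the iterated logarithm, and $|W_\sigma|>c\sqrt\sigma$. We have $b_2(n)=c\sqrt{n/T}$, while $b_1(n)\to|W_n|/\sqrt n$ for fixed $n$ as $T\to\infty$. So almost surely, for all large $T$,
\[
b_1(\sigma)>c\qquad\text{and}\qquad b_1(n)<b_2(T-\sigma)\quad\text{for all }n<\sigma.
\]
The index of arm $2$ never exceeds $c$, so the first inequality gives $N_1\le\sigma$. If $N_1<\sigma$, then arm $2$ was chosen with index $b_2(T-\sigma)$, which contradicts the second. Thus $N_1=\sigma$ for large $T$, and $\Ls(T)\to\mathbf 1\{W_\sigma<0\}$ almost surely. The limit has mean $1/2$ by symmetry, and bounded convergence finishes the proof.
\end{proof}

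\end{document}
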